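# Mean Forecasts Determine the Noise: Sharp Horizon Counts for Learning a Diffusion with the Squared Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster trained with the squared loss learns a conditional mean, and is usually regarded as blind to the noise of the system it predicts. We determine when the mean nevertheless contains the whole law. Consider an elliptic diffusion in $\mathbb R^d$ with smooth periodic coefficients, forecast at the horizons $\Delta,\dots,K\Delta$ for a small fixed step $\Delta$. We prove that the mean forecasts generically determine the drift and the full state-dependent diffusion matrix if and only if $K\ge(d+3)/2$. One more horizon, $K\ge(d+5)/2$, is necessary and sufficient for a stronger generic property: the excess squared risk of a model bounds, up to a constant, its excess risk for every smooth periodic observable at every horizon. For random horizons of any length we give exact criteria for both properties and show that they hold generically. Under the stronger property, any forecaster with excess risk $\varepsilon^2$ reveals $s$-smooth coefficients to accuracy $\varepsilon^{s/(s+2)}$, and this exponent is optimal.

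## 1 Introduction

Many systems that one wants to forecast are described by a stochastic differential equation (SDE)
$$dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t, \tag{1}$$
with unknown drift $b$ and diffusion matrix $a$. A common approach does not model these coefficients. It trains a network to predict the future state at several horizons under the squared loss, as in data-driven weather prediction (Lam et al., 2023). At best, such a network learns the conditional mean. To learn the noise, one normally adds second moments to the targets or changes the loss.

This raises an identifiability question: does the optimal predictor for a given task determine the model that generated the data? Liu et al. (2022) posed it for self-supervised learning and studied it for hidden Markov models. For mean forecasts of diffusions it has, to our knowledge, remained open. Affine drifts suggest a negative answer, because their mean forecasts do not depend on $a$ at all.

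**Contribution.** We show that the affine case is exceptional, and we find the exact number of horizons needed. For equally spaced short horizons, $\lceil(d+3)/2\rceil$ are necessary and sufficient for generic identification. Exactly one more is necessary and sufficient for the excess risk to transfer linearly to other prediction tasks. These statements hold at a fixed step, with no discretisation error, and the competing model need not be close to the truth. For random horizons we characterise both properties for every diffusion in our class.

**Scope.** We work with smooth periodic coefficients and nondegenerate noise. The main text explains the results informally. Formal statements and complete proofs are in the appendix.

## 2 Problem statement

Write $\theta=(b,a)$. The starting point $X_0$ is uniform on $[0,1)^d$; a density bounded above and below would only change constants. A horizon $\tau$ is drawn independently from a law $\nu$ with bounded support. A forecaster $v$ has risk $\mathbb E|X_\tau-v_\tau(X_0)|^2$, which is minimised by
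$$u_t(x):=\mathbb E[X_t\mid X_0=x]=x+\int_0^t\mathbb E[b(X_r)\mid X_0=x]\,dr .$$
By orthogonality, the excess risk of $v$ is
$$\mathcal E(v)=\int\|v_t-u_t\|_{L^2}^2\,\nu(dt). \tag{2}$$
See Herrera et al. (2021) for both identities under independent random observation times. For a competing model $\tilde\theta$ with mean forecast $\tilde u$, we write $\mathcal E(\tilde\theta):=\mathcal E(\tilde u)$. We ask two questions.

- **Identification.** Does $\mathcal E(\tilde\theta)=0$ force $\tilde\theta=\theta$?
- **Transfer.** If $\tilde\theta$ is used to predict another observable $f(X_t)$ at another horizon, is its excess risk at most a constant times $\mathcal E(\tilde\theta)$?

**Example.** Take a noisy phase oscillator with $d=1$, constant $a$, and $b(x)=c-\sin(2\pi x)$, where $c\neq0$. Then
$$u_t=x+tb+\tfrac{t^2}{2}(bb'+ab'')+O(t^3),$$
so the noise affects the mean through the curvature of the drift. This expansion does not yet identify $a$. The remainder does not vanish at a fixed horizon, and one would have to divide by $b''$, which has zeros. Our results show, for a small step, that one horizon does not identify this system, two identify it without transfer, and three give transfer.

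## 3 Background

**Backward equation.** Let $Jf=(\nabla f,\nabla^2f)$. The generator of (1) is
$$Lf=b\cdot\nabla f+a:\nabla^2f=\langle\theta,Jf\rangle,$$
and the mean forecast solves $\partial_tu=Lu$. At each point this is a linear equation for the $q:=d(d+3)/2$ entries of $\theta(x)$. However, finitely many horizons do not reveal $\partial_tu$.

**Free maps.** A family of functions is *free* if the vectors $Jf(x)$ span $\mathbb R^q$ at every point. This needs at least $q$ functions, and $q+d$ generic functions suffice (Nash, 1956; Gromov, 1986). Our two thresholds are $dK\ge q$ and $dK\ge q+d$. Unlike in the classical setting, the $dK$ functions cannot be chosen, since the unknown dynamics generate them.

## 4 Proposed method – projecting a forecaster onto diffusions

**Extraction.** Suppose a forecaster $v$, of any architecture, has excess risk at most $\varepsilon^2$. We return any model $\hat\theta$ in a smoothness class whose mean forecast is within $\varepsilon$ of $v$ in the norm appearing in (2). The truth qualifies, so such a model exists, and $\mathcal E(\hat\theta)\le4\varepsilon^2$.

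**An exact equation for the error.** Put $\delta=\tilde\theta-\theta$. We show that the two models have the same forecasts at $\Delta,\dots,K\Delta$ if and only if
$$M_\Delta\delta+\mathcal B\delta=0 .$$
Here $M_\Delta(x)$ is a $dK\times q$ matrix formed from derivatives of the true forecasts. The operator $\mathcal B$ is nonlocal and depends on $\tilde\theta$. It gains one derivative and has norm $O(\sqrt\Delta)$.

**Three regimes.** If $M_\Delta$ is wide and everywhere surjective, a fixed point argument produces other models with identical forecasts. If it is everywhere injective, it dominates $\mathcal B$ and transfer follows. Between these cases it has enough rows but can lose rank on a thin set. Dividing by it then costs one derivative, which $\mathcal B$ supplies. Identification survives this loss, but transfer does not.

## 5 Main result – how many horizons are needed

The formal versions of the following statement are Theorems C.1, D.1 and E.1 and Corollary F.1.

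**Theorem 5.1 (informal).**

1. *For the horizons $\Delta,\dots,K\Delta$ with $\Delta$ small, identification is generic if and only if $K\ge(d+3)/2$. Transfer is generic if and only if $K\ge(d+5)/2$.*
2. *If the horizon has a density bounded below on some interval, both properties are generic. For $d=1$, identification then holds exactly when the drift is not constant.*
3. *Under transfer, the method of Section 4 recovers $s$-smooth coefficients with $L^2$ error $O(\varepsilon^{s/(s+2)})$. No method that sees only the forecaster has a better exponent.*

"Generic" means that the property holds on an open dense set of coefficients. Below each threshold, the property fails on a nonempty open set.

## 6 Related work

**Models recovered from predictors.** Liu et al. (2022) show that identifiability of a hidden Markov model depends on the masked prediction task. Grimm et al. (2020) study the models that agree on given value updates. Richens et al. (2025) extract finite transition models from agents that solve a rich family of multi-step goals. We use only the state as target, and recover an infinite-dimensional model.

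**Discretely observed diffusions.** Conditional means are a classical tool in parametric estimation (Bibby and Sørensen, 1995). Nonparametric results at a fixed lag use the transition operator. This includes the scalar theory of Gobet et al. (2004) and Chorowski and Trabs (2016), and the results of Nickl (2024) and Alberti et al. (2024) for a scalar diffusivity in higher dimension. Like the last two, we start from Duhamel's formula. We use only the action of the transition operator on the coordinates, and allow any drift and a full diffusion matrix.

**Snapshots and inverse problems.** The closest identifiability results concern marginal densities. Guan et al. (2025) treat gradient drifts with constant isotropic noise. The preprint arXiv:2612.19814 identifies general coefficients from marginals on a time interval, under a rank condition on a dense set. The sufficiency part of Theorem E.1(a) is its counterpart for the backward equation.

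Reading coefficients from derivatives of several solutions is also the method of Bal and Uhlmann (2013). Reducing final-time data to an equation with a compact remainder is classical (Isakov, 1991). Our genericity argument is in the spirit of Takens (1981). We know of no earlier result giving either horizon threshold.

## 7 Conclusion

Mean forecasts at about $d/2$ horizons generically determine the law of a $d$-dimensional diffusion. We found the exact counts for identification and for linear transfer of the excess risk. These counts are proved for steps below a bound that depends on the system and the model class; for long horizons, our guarantees use randomised horizons. The constants depend on the true system, and we do not address the computational cost of extraction.

# Appendix

## A Setup

### A.1 Models and definitions

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, let $\mathrm{Sym}$ be the space of symmetric $d\times d$ matrices, and let $E=\mathbb R^d\times\mathrm{Sym}\cong\mathbb R^q$. With $\Lambda=1-\sum_i\partial_i^2$, the norm of $H^k(\mathbb T)$ is $\|f\|_k=\|\Lambda^{k/2}f\|_{L^2}$. By duality, multiplication by a $C^2$ function is bounded on $H^{-2}$.

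Let $\Theta$ be the set of smooth maps $\theta=(b,a):\mathbb T\to E$ with $a$ positive definite, with the $C^\infty$ topology. Fix an integer $s\ge2$, and fix any $R$ such that the true $\theta$ belongs to the open model class
$$\Theta_R=\{\tilde\theta\in\Theta:\ \|\tilde\theta\|_{C^s}<R,\ \tilde a\succ I/R\}.$$

A *target* is a smooth periodic function or a coordinate $x_i$. We write $P_tf(x)=\mathbb E[f(X_t)\mid X_0=x]$, so that $u^i_t=P_tx_i$. Objects belonging to $\tilde\theta$ carry a tilde, $\delta=\tilde\theta-\theta$, and a dot denotes a time derivative.

**Definition A.1.** We say that $\theta$ is *identified* if $\tilde\theta\in\Theta_R$ and $\mathcal E(\tilde\theta)=0$ imply $\tilde\theta=\theta$. We say that $\theta$ has *transfer* if for every target $f$ and every $T>0$ there is $C$ such that
$$\sup_{t\le T}\|\tilde P_tf-P_tf\|_0^2\le C\,\mathcal E(\tilde\theta)\qquad\text{for all }\tilde\theta\in\Theta_R .$$

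Constants never depend on $\tilde\theta$.

### A.2 Standard facts

**(F1) Parabolic estimates** (Ladyzhenskaya et al., 1968, Ch. IV). Let $\tilde\theta$ range over a bounded set of Lipschitz maps with $\tilde a\succeq I/R$. Then $\tilde P_t$ is a strongly continuous contraction semigroup on $C(\mathbb T)$, whose generator extends $\tilde L|_{C^2}$. It satisfies
$$\|\tilde P_tf\|_{C^j}\le Ct^{-j/2}\|f\|_\infty\qquad(j=1,2,\ \ 0<t\le1).$$
If $\tilde\theta$ is also bounded in $C^{k,1/2}$, then $\tilde P_t:C^0\to C^{k+2,1/2}$ is uniformly bounded for each fixed $t>0$.

**(F2) Hilbert space estimates.** There is $\omega\ge1$ such that, for all $\tilde\theta\in\Theta_R$, the operators $A=\omega-\tilde L$ and $S_t=e^{-\omega t}\tilde P_t$ satisfy
$$\|Af\|_{-2}\asymp\|f\|_0,\qquad \|S_t\|\le Ce^{-t},\qquad\|AS_t\|\le Ce^{-t/2}/t .$$
The operator norms may be taken on either $L^2$ or $H^{-2}$.

Indeed, for large $\omega$ the form of $A-1$ is uniformly bounded and coercive on $H^1$. This gives the semigroup bounds on $L^2$ (Kato, 1976, Ch. IX). Elliptic regularity makes $A^*:H^2\to L^2$ an isomorphism with uniform constants, and duality does the same for $A:L^2\to H^{-2}$. Conjugation by $A$ gives the bounds on $H^{-2}$.

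**(F3) Smooth coefficients.** For every target $f$, the map $(t,x)\mapsto JP_tf(x)$ is smooth on $[0,\infty)\times\mathbb T$. It is real analytic in $t>0$, because the semigroup is analytic on the Sobolev spaces $H^{2k}$.

**(F4) Parametric transversality** (Guillemin and Pollack, 1974, Ch. 2). A zero of a smooth map is *regular* if the differential there is onto. Let $V$ be a finite-dimensional vector space and $Z$ a manifold. If all zeros of a smooth map $F:V\times Z\to\mathbb R^n$ are regular, then for almost every $\beta\in V$ all zeros of $F(\beta,\cdot)$ are regular. If $\dim Z<n$, this means that $F(\beta,\cdot)$ has no zeros.

## B The forecast error of a wrong model

For a target $f$, put $w_t=\tilde P_tf-P_tf$ and $g_t=\langle\delta,JP_tf\rangle$. Both are periodic.

**Lemma B.1.** *For $\tilde\theta$ as in (F1),*
$$w_t=\int_0^t\tilde P_\rho\, g_{t-\rho}\,d\rho,\qquad \dot w_t=\tilde Lw_t+g_t, \tag{3}$$
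$$Aw_t=g_t-\tilde P_tg_0+\int_0^t\tilde P_\rho(\omega g-\dot g)_{t-\rho}\,d\rho. \tag{4}$$

*Proof.* Apply Itô's formula to $\rho\mapsto(P_{t-\rho}f)(\tilde X_\rho)$. Its drift is $g_{t-\rho}(\tilde X_\rho)$, which gives the integral formula. Since $g$ is $C^1$ in time with values in $C(\mathbb T)$, this integral solves the differential equation in (3). Differentiating it directly gives $\dot w_t=\tilde P_tg_0+\int_0^t\tilde P_\rho\dot g_{t-\rho}\,d\rho$. Substituting into $Aw=\omega w-\dot w+g$ proves (4). ∎

**Proposition B.2.** *For every target $f$, every $T>0$ and all $\tilde\theta\in\Theta_R$,*
$$\sup_{t\le T}\|w_t\|_0\le C\|\delta\|_{-2}. \tag{5}$$
*Moreover, $\theta$ has transfer if and only if there is $C$ with*
$$\|\delta\|_{-2}^2\le C\,\mathcal E(\tilde\theta)\qquad\text{for all }\tilde\theta\in\Theta_R. \tag{6}$$

*Proof.* By (F3), $\|g_t\|_{-2}+\|\dot g_t\|_{-2}\le C\|\delta\|_{-2}$ on $[0,T]$. Hence (4) and (F2) give (5), and so (6) implies transfer.

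For the converse, let $\mathcal I\subset(0,\infty)$ be a bounded open interval and $\psi\in C_c^\infty(\mathcal I)$. By (3),
$$\int\psi g\,dt=-\int\dot\psi w\,dt-\tilde L\int\psi w\,dt .$$
Therefore
$$\Big\|\Big\langle\delta,\int\psi(t)JP_tf\,dt\Big\rangle\Big\|_{-2}^2\le C\int_{\mathcal I}\|w_t\|_0^2\,dt. \tag{7}$$
Next, a smooth matrix field $M$ that is injective at every point has the smooth left inverse $(M^\top M)^{-1}M^\top$. Thus
$$\|\delta\|_{-2}\le C\|M\delta\|_{-2}, \tag{8}$$
with a constant that is uniform on a $C^2$ neighbourhood of $M$.

Choose finitely many periodic targets whose vectors $Jf(x)$ span $E$ at every $x$. Take $\psi\ge0$ with integral one and support close enough to $0$. Then the vectors $\int\psi JP_tf(x)\,dt$ still span $E$ everywhere. Transfer, (7) and (8) now give (6). ∎

**Lemma B.3.** *Suppose there are $x_0\in\mathbb T$ and a unit vector $e\in E$ such that $\langle e,Ju^i_t(x_0)\rangle=0$ for all $i$ and $\nu$-almost all $t$. Then $\theta$ does not have transfer.*

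*Proof.* Assume (6). For any smooth $\delta$, apply it to $\theta+r\delta$, divide by $r^2$, and let $r\to0$. By (3), the semigroup of $\theta+r\delta$ converges strongly to $P_t$ on $C(\mathbb T)$. We obtain
$$\|\delta\|_{-2}^2\le C\int\|\bar w_t\|_0^2\,\nu(dt),\qquad \bar w_t=\int_0^tP_\rho g_{t-\rho}\,d\rho,\quad g_t=\langle\delta,Ju_t\rangle. \tag{9}$$
The function $\bar w$ satisfies (4) with $A=\omega-L$ and $\tilde P=P$.

For smooth $\chi$, put $\chi_n=(2\pi n)^2\chi\cos(2\pi nx_1)$. Expanding $\chi$ in a Fourier series shows that $\Lambda^{-1}\chi_n-\chi\cos(2\pi nx_1)\to0$ in $L^2$. Hence $\chi_n\to0$ weakly in $H^{-2}$, while $\|\chi_n\|_{-2}^2\to\|\chi\|_0^2/2$.

Take $\delta=\chi_ne$. For $\rho>0$, the operator $P_\rho$ maps $H^{-2}$ boundedly into $L^2$, so it is compact on $H^{-2}$. By (4) and dominated convergence, $A\bar w_t-g_t\to0$ in $H^{-2}$ for each $t>0$, with a bound that is uniform on the support of $\nu$. Also $\bar w_0=0$. Passing to the limit in (9) gives
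$$\|\chi\|_0^2\le C\int\|\chi\langle e,Ju_t\rangle\|_0^2\,\nu(dt),$$
with $C$ independent of $\chi$. If $\chi$ is supported within distance $r$ of $x_0$, the right side is at most $C'r^2\|\chi\|_0^2$. This is impossible for small $r$. ∎

## C Finitely many horizons

In Appendices C and D, $\nu$ is uniform on $\{\Delta,\dots,K\Delta\}$, with $\Delta\le1$. Constants there depend on $\Delta$ only when written $C_\Delta$.

Let $M_0(x):E\to\mathbb R^{dK}$ be the matrix with rows
$$JL^jx_i\,(x),\qquad 1\le i\le d,\quad 0\le j<K .$$
The rows with $j=0$ form the block $(I,0)$. The others are $JL^{j-1}b_i$.

For a smooth field $M$ of $n\times q$ matrices, define
$$\Phi_M(x,\ell)=M(x)^\top\ell\ \text{ on }\mathbb T\times S^{n-1},\qquad \Psi_M(x,e)=M(x)e\ \text{ on }\mathbb T\times S^{q-1}.$$

**Theorem C.1.** *There is $\Delta_0>0$, depending on $\theta$, $K$ and the model class, such that the following hold for every $\Delta\le\Delta_0$.*

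*(a) Suppose some $q$ rows of $M_0$ form a field $M_0^\square$ for which all zeros of $\Phi_{M_0^\square}$ are regular. Then $\theta$ is identified, and for all $\tilde\theta\in\Theta_R$,*
$$\|\tilde\theta-\theta\|_\infty\le C_\Delta\max_{1\le k\le K}\|\tilde u_{k\Delta}-u_{k\Delta}\|_{C^3}. \tag{10}$$

*(b) Suppose $dK<q$ and $M_0(x)$ is onto for every $x$. Then every neighbourhood of $\theta$ in $\Theta$ contains some $\tilde\theta$ with $\tilde a\ne a$ and $\mathcal E(\tilde\theta)=0$.*

*(c) If $M_0(x)$ is injective for every $x$, then $\theta$ has transfer.*

*(d) If $\Psi_{M_0}$ has a regular zero, then $\theta$ does not have transfer.*

The proof rests on two lemmas. The first gives the equation announced in Section 4. The second allows division by a matrix field that loses rank.

Write $(Dz)_t=(z_{t+\Delta}-z_t)/\Delta$, and let $M_\Delta$ have the rows $J(D^ju^i)_\Delta$ for $1\le i\le d$ and $0\le j<K$. They span the same space as the vectors $Ju^i_{k\Delta}$ with $1\le k\le K$. By (F3), $M_\Delta\to M_0$ in $C^\infty$ as $\Delta\to0$. With $w=\tilde u-u$, define
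$$y_t=w_t-\tilde P_\Delta w_{t-\Delta}\quad(t\ge\Delta),\qquad Y=\big((D^jy^i)_\Delta\big)_{i\le d,\ j<K},\qquad Q=\int_0^\Delta S_r\,dr .$$
Since $w_0=0$, we have $Y=0$ if and only if $w_\Delta=\dots=w_{K\Delta}=0$.

**Lemma C.2.** *For $\tilde\theta$ as in (F1), there is a linear operator $\mathcal B=\mathcal B_{\tilde\theta}$ such that*
$$Y=Q(M_\Delta\delta+\mathcal B\delta),\qquad M_\Delta\delta+\mathcal B\delta=A\sum_{n\ge0}S_{n\Delta}Y. \tag{11}$$
*It satisfies $\|\mathcal B\|_{C^0\to C^1}\le C\sqrt\Delta$. For $\tilde\theta\in\Theta_R$ it also satisfies $\|\mathcal B\|_{H^{-2}\to H^{-2}}\le C\sqrt\Delta$.*

*Proof.* For $0<\rho\le\Delta$, set
$$B_\rho=\sum_{n\ge0}\big(S_{n\Delta+\rho}-S_{(n+1)\Delta}\big)=\sum_{n\ge0}\int_{n\Delta+\rho}^{(n+1)\Delta}AS_t\,dt .$$
The first expression gives
$$QB_\rho=\int_\rho^\infty S_r\,dr-\int_\Delta^\infty S_r\,dr=\int_\rho^\Delta S_r\,dr .$$
By (3), $y_t=\int_0^\Delta S_\rho\,e^{\omega\rho}g_{t-\rho}\,d\rho$, where $g_t=\langle\delta,Ju_t\rangle$. Integration by parts yields
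$$y_t=Q\Big(g_t+\int_0^\Delta e^{\omega\rho}B_\rho(\omega g-\dot g)_{t-\rho}\,d\rho\Big).$$
Apply $D^j$ at $t=\Delta$. This proves the first identity in (11), with
$$(\mathcal B\delta)_{i,j}=\int_0^\Delta e^{\omega\rho}B_\rho\big\langle\delta,\,J\big(D^j(\omega u^i-\dot u^i)\big)_{\Delta-\rho}\big\rangle\,d\rho. \tag{12}$$
The second identity follows from $A\sum_nS_{n\Delta}Q=A\int_0^\infty S_r\,dr=I$.

By (F3), the fields paired with $\delta$ in (12) are bounded in $C^2$, uniformly in $\Delta$ and $\rho$. In either operator norm, $\|B_\rho\|\le\int_\rho^\infty\|AS_t\|\,dt$.

For $t\le1$, (F1) and the factorisation $AS_t=S_{t/2}AS_{t/2}$ give $\|AS_t\|_{C^0\to C^1}\le Ct^{-3/2}$. For $t>1$ the same bound follows from $AS_t=AS_1S_{t-1}$. Thus $\|B_\rho\|_{C^0\to C^1}\le C\rho^{-1/2}$. By (F2), $\|B_\rho\|_{H^{-2}\to H^{-2}}\le C\log(2/\rho)$. Both bounds have integral $O(\sqrt\Delta)$ over $(0,\Delta)$. ∎

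**Lemma C.3.** *Let $M_*$ be a smooth field of $q\times q$ matrices such that all zeros of $\Phi_{M_*}$ are regular. There are a constant $C$ and a $C^1$ neighbourhood of $M_*$ such that, for every smooth $M$ in it and every smooth $\delta$,*
$$\|\delta\|_\infty\le C\|M\delta\|_{C^1}.$$

*Proof.* Write $\Phi=\Phi_M$ and $Z=\mathbb T\times S^{q-1}$. By compactness there is $c>0$ such that, for all $M$ near $M_*$, the adjoint of $d\Phi$ has smallest singular value at least $c$ wherever $|\Phi|\le c$. In particular, $|\nabla|\Phi||\ge c$ wherever $0<|\Phi|\le c$.

Let $z\in Z$ satisfy $|\Phi(z)|\le c$, and let $z_*$ minimise $|\Phi(\cdot)|+\frac c2\operatorname{dist}(\cdot,z)$ over $Z$. Comparing with $z$ gives $|\Phi(z_*)|\le c$ and $\operatorname{dist}(z_*,z)\le2|\Phi(z)|/c$. Moreover $\Phi(z_*)=0$, since otherwise a short step along $-\nabla|\Phi|$ would lower the objective.

Consider the function
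$$F(x,\ell)=\ell\cdot(M\delta)(x)=\Phi(x,\ell)\cdot\delta(x).$$
The first expression shows that its Lipschitz constant is at most $C\|M\delta\|_{C^1}$. The second shows that $F(z_*)=0$. Hence
$$|\Phi(x,\ell)\cdot\delta(x)|\le C\|M\delta\|_{C^1}\,|\Phi(x,\ell)|$$
wherever $|\Phi|\le c$. Elsewhere the same inequality follows from $|F|\le\|M\delta\|_\infty$.

If $M(x)$ is invertible and $\delta(x)\ne0$, choose $\ell$ so that $M(x)^\top\ell$ is a positive multiple of $\delta(x)$. This gives $|\delta(x)|\le C\|M\delta\|_{C^1}$. The points where $M$ is singular form the projection of the $(d-1)$-dimensional manifold $\Phi^{-1}(0)$, which is a null set. Continuity extends the bound to them. ∎

*Proof of Theorem C.1.* **(a)** For small $\Delta$, Lemma C.3 applies to the corresponding rows of $M_\Delta$, with a constant independent of $\Delta$. By Lemma C.2,
$$\|\delta\|_\infty\le C\sqrt\Delta\,\|\delta\|_\infty+C\|AY\|_{C^1}+C\sum_{n\ge1}(n\Delta)^{-3/2}\|Y\|_\infty .$$
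The entries of $Y$ are linear combinations of the components of $w_{k\Delta}$ and $\tilde P_\Delta w_{k\Delta}$ with $k\le K$. We have $\|Aw\|_{C^1}\le C\|w\|_{C^3}$ and $\|A\tilde P_\Delta w\|_{C^1}\le C_\Delta\|w\|_\infty$. Absorbing the first term proves (10).

**(b)** For small $\Delta$, the right inverse $M^+=M_\Delta^\top(M_\Delta M_\Delta^\top)^{-1}$ is smooth, and is bounded in $C^1$ uniformly in $\Delta$. Since $dK<q$, projecting a suitable constant vector onto $\ker M_\Delta(x)$ gives a nonzero smooth field $\eta$ with $M_\Delta\eta=0$. Normalise it so that $\|\eta\|_{\rm Lip}=1$, where this norm includes the supremum norm.

For small $r>0$, consider the set $\mathcal C_r=\{\delta:\|\delta\|_{\rm Lip}\le2r\}$, which is compact and convex in $C^0$. The models $\theta+\delta$ with $\delta\in\mathcal C_r$ satisfy (F1) uniformly. Define
$$\mathcal T\delta=r\eta-M^+\mathcal B_{\theta+\delta}\,\delta .$$
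By Lemma C.2, $\|\mathcal T\delta\|_{\rm Lip}\le r+C\sqrt\Delta\,r$. So $\mathcal T$ maps $\mathcal C_r$ into itself for small $\Delta$.

The map $\mathcal T$ is continuous in $C^0$. Indeed, if $\delta_n\to\delta$ uniformly in $\mathcal C_r$, the Gronwall estimate for SDEs with Lipschitz coefficients gives strong convergence of the semigroups on $C(\mathbb T)$. The terms of the series defining $B_\rho$ have a geometric bound, so dominated convergence applies to (12).

Schauder's fixed point theorem gives $\delta_r=\mathcal T\delta_r$. It is nonzero, because the range of $M^+$ is pointwise orthogonal to $\eta$. It satisfies $M_\Delta\delta_r+\mathcal B\delta_r=0$. By (11), the model $\tilde\theta=\theta+\delta_r$ has $w_{k\Delta}=0$ for $1\le k\le K$.

We next prove smoothness. Since $w_{k\Delta}=0$, equation (3) gives
$$\langle\delta_r,Ju_{k\Delta}\rangle=\dot w_{k\Delta}=\tilde P_{k\Delta}\tilde b-P_{k\Delta}b .$$
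The entries of $M_\Delta\delta_r$ are fixed linear combinations of these functions, and $\delta_r=r\eta+M^+M_\Delta\delta_r$. By (F1), a bound on $\delta_r$ in $C^{m,1/2}$ therefore implies a bound in $C^{m+2,1/2}$. Starting at $m=0$, we find that $\delta_r$ is bounded in every $C^m$, uniformly in $r$. As $\|\delta_r\|_\infty\le2r$, interpolation gives $\delta_r\to0$ in $C^\infty$ as $r\to0$.

Finally, suppose $\delta_r=(\beta,0)$. The rows $j=0$ of $M_\Delta\delta_r=-\mathcal B\delta_r$ give $\|(\nabla u_\Delta)\beta\|_\infty\le C\sqrt\Delta\|\beta\|_\infty$. Since $\nabla u_\Delta\to I$, this forces $\beta=0$ for small $\Delta$, a contradiction. Hence $\tilde a\ne a$.

**(c)** For small $\Delta$, inequality (8) holds for $M_\Delta$ with a uniform constant. By Lemma C.2 and (F2),
$$\|\delta\|_{-2}\le C\sqrt\Delta\,\|\delta\|_{-2}+C\sum_{n\ge0}e^{-n\Delta}\|Y\|_0 .$$
Since $\|Y\|_0^2\le C_\Delta\mathcal E(\tilde\theta)$, we obtain (6).

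**(d)** A regular zero persists under small $C^1$ perturbations. So for small $\Delta$ there are $x_0$ and a unit vector $e$ with $M_\Delta(x_0)e=0$. Then $e$ is orthogonal to every $Ju^i_{k\Delta}(x_0)$ with $1\le k\le K$, and Lemma B.3 applies. ∎

**Remark C.4.** For $d=1$, the first rows of $M_0$ are $(1,0)$, $(b',b'')$ and $((Lb)',(Lb)'')$. For $K=1$, condition (b) always holds. For $K=2$, conditions (a) and (d) hold if all zeros of $b''$ are simple; such zeros exist by periodicity. For $K=3$, condition (c) holds if $b''$ and $(Lb)''$ have no common zero. In the example of Section 2, $(Lb)''=cb'''\ne0$ at the zeros of $b''$. This proves the claims made there.

## D The sharp thresholds

**Theorem D.1.** *The hypotheses (a)–(d) of Theorem C.1 define open subsets of $\Theta$, with the following properties.*

1. *If $K\ge(d+3)/2$, the set (a) is dense.*
2. *If $K<(d+3)/2$, the set (b) is nonempty. It is dense if $K\le(d+1)/2$.*
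3. *If $K\ge(d+5)/2$, the set (c) is dense.*
4. *If $K<(d+5)/2$, the set (d) is nonempty.*

*Each density statement holds in a stronger form. Let $V$ be the space of $\mathbb R^d$-valued trigonometric polynomials of degree at most $2K$ in each variable. For every $(b,a)\in\Theta$, the pair $(b+\beta,a)$ belongs to the set for almost every $\beta\in V$.*

The idea is that successive rows of $M_0$ involve successively higher derivatives of $b$, and so can be varied independently. Counting dimensions then settles the density statements. The case $K=(d+2)/2$ needs a separate construction.

**Lemma D.2.** *Fix $(b,a)\in\Theta$, $x\in\mathbb T$ and $r\in\{1,2\}$. Let $L_\beta$ be the generator of $(b+\beta,a)$. The map*
$$V\ni\beta\longmapsto\big(\nabla^mL_\beta^j(b+\beta)(x)\big)_{0\le j\le K-2,\ m\in\{r,r+1\}}$$
*into the corresponding space of symmetric tensors is onto, and its differential is everywhere onto.*

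*Proof.* The derivatives of $\beta\in V$ at $x$ up to order $2K-1$ can be prescribed freely. Let $L_x=a(x):\nabla^2$, with coefficients frozen at $x$. By induction on $j$,
$$\nabla^mL_\beta^j(b+\beta)(x)=\nabla^mL_x^j\beta(x)+F_{j,m},$$
where $F_{j,m}$ is a polynomial in the derivatives of $\beta$ at $x$ of order less than $2j+m$. The orders $2j+m$ are distinct for distinct pairs $(j,m)$. The map is therefore block triangular, with linear diagonal blocks.

Each diagonal block is $L_x^j$, acting from homogeneous polynomials of degree $2j+m$ to those of degree $m$. For the inner product $(p_1,p_2)\mapsto p_1(\partial)p_2(0)$, its adjoint is multiplication by the nonzero polynomial $(\xi^\top a(x)\xi)^j$. This adjoint is injective, so the block is onto. Both claims follow by solving block by block. ∎

**Lemma D.3.** *If $d=2k$ and $K=k+1$, there is $\theta\in\Theta$ such that $M_0(x)$ is onto for every $x$.*

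*Proof.* We must make the $2k^2$ Hessians $\nabla^2L^jb_i$, with $j<k$ and $i\le2k$, linearly independent at every point.

Write $x=(y,z)$ with $y,z\in\mathbb R^k/\mathbb Z^k$, and put $\kappa=k(k+1)/2$. Choose $\xi_1,\dots,\xi_{k^2}\in(2\pi\mathbb Z)^k$ of distinct lengths, such that any $k$ of them are independent and any $\kappa$ of the matrices $\xi_\alpha\xi_\alpha^\top$ are independent. This is possible because a lattice is not contained in the zero set of a nonzero polynomial.

Let $F_\alpha(y,z)=e^{\mathrm i\xi_\alpha\cdot y}G_\alpha(z)$, where $G_\alpha$ is a complex trigonometric polynomial of degree at most $2$ in each variable. We claim that, for almost every choice of $G=(G_\alpha)$, the Hessians of the $2k^2$ functions $\operatorname{Re}F_\alpha,\operatorname{Im}F_\alpha$ are independent everywhere.

After absorbing the phases $e^{\mathrm i\xi_\alpha\cdot y}$ into the coefficients, a linear relation at $(y,z)$ reads
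$$\sum_{\alpha\in\mathcal A}\operatorname{Re}\,c_\alpha\begin{pmatrix}-G_\alpha\,\xi_\alpha\xi_\alpha^\top&\mathrm i\,\xi_\alpha\nabla G_\alpha^\top\\ \mathrm i\,\nabla G_\alpha\,\xi_\alpha^\top&\nabla^2G_\alpha\end{pmatrix}(z)=0. \tag{13}$$
Here $\mathcal A$ is a set of $n\ge1$ indices, every $c_\alpha\in\mathbb C$ is nonzero, and $|c|=1$. For fixed $\mathcal A$, the pairs $(z,c)$ form a manifold of dimension $k+2n-1$.

The left side of (13) is real-linear in $G$. The value, gradient and Hessian of each $G_\alpha$ at $z$ are arbitrary. So the range is a space that depends only on $\mathcal A$, and counting its three blocks gives the dimension
$$p(n)=\min(n,\kappa)+k\min(n,k)+\kappa .$$
The function $p(n)-2n$ is concave. It equals $\kappa\ge k$ at $n=0$ and equals $k$ at $n=k^2$. Hence $p(n)\ge2n+k$ for $0\le n\le k^2$. By (F4), equation (13) has no solution for almost every $G$. There are finitely many sets $\mathcal A$, so the claim follows.

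Fix such a $G$ and relabel the indices as $\alpha=(l,m)\in\{1,\dots,k\}^2$. Define a real vector field $\beta$ by
$$\beta_{2l-1}+\mathrm i\beta_{2l}=\sum_mF_{l,m}.$$
Let $L_0$ be the Laplacian in $y$. The $F_\alpha$ are eigenfunctions of $L_0$ with distinct real eigenvalues. By the Vandermonde determinant, the $2k^2$ functions $L_0^j\beta_i$ with $j<k$ have the same real span as the functions $\operatorname{Re}F_\alpha,\operatorname{Im}F_\alpha$. Their Hessians are therefore independent everywhere.

Finally, take $b=\epsilon\beta$ and $a=\operatorname{diag}(I_k,\epsilon I_k)$. As $\epsilon\to0$, we have $\epsilon^{-1}L^jb\to L_0^j\beta$ in $C^2$. By compactness of $\mathbb T$, independence persists for small $\epsilon>0$. ∎

*Proof of Theorem D.1.* Each of the four conditions is preserved by small $C^1$ perturbations of $M_0$, and $M_0$ depends continuously on $\theta$. This gives openness.

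Let $M^\beta$ be the field $M_0$ for $(b+\beta,a)$. By Lemma D.2 with $r=1$, its rows with $j\ge1$ can be varied freely at any given point. We use this in two ways.

First, let $M$ consist of a fixed selection of $n$ rows of $M^\beta$, and suppose $\Phi_M(x,\ell)=0$. The rows with $j=0$ are independent, so $\ell$ gives nonzero weight to a row with $j\ge1$. Varying that row shows that the zero is regular as a function of $(\beta,x,\ell)$. By (F4), for almost every $\beta$, all zeros of $\Phi_M$ are regular.

Second, suppose $\Psi_{M^\beta}(x,e)=0$. The rows with $j=0$ force $e=(0,h)$. Directions in $\mathbb R^d\times\{0\}$ are tangent to the sphere at $e$, and they move the components with $j=0$ freely. Varying $\beta$ fixes those components and moves the others freely. So, for almost every $\beta$, all zeros of $\Psi_{M^\beta}$ are regular.

**1.** Here $dK\ge q$. Apply the first observation with $n=q$.

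**2.** If $K\le(d+1)/2$, apply the first observation with $n=dK$. The domain of $\Phi_M$ has dimension $d+dK-1<q$. So $\Phi_M$ has no zeros, which means that $M^\beta(x)$ is always onto. The only remaining case is $K=(d+2)/2$, which is covered by Lemma D.3.

**3.** Here $d+q-1<dK$. By the second observation, $\Psi_{M^\beta}$ has no zeros for almost every $\beta$.

**4.** Fix $a$, a point $x_0$ and a unit matrix $h\in\mathrm{Sym}$. For a function $f$ with $h:\nabla^2f(x_0)=0$, consider the functional
$$(\zeta,\eta)\longmapsto\zeta\cdot\nabla(h:\nabla^2f)(x_0)+\eta:\nabla^2f(x_0)\qquad\text{on }\mathbb R^d\times h^\perp .$$
Every linear functional on this space arises from some choice of $\nabla^2f(x_0)\in h^\perp$ and $\nabla^3f(x_0)$. Indeed, $h:\nabla^2$ maps cubic forms onto linear forms, by the adjoint argument in Lemma D.2.

The space has dimension $q-1$, and $K<(d+5)/2$ means $d(K-1)\le q-1$. By Lemma D.2 with $r=2$, we can choose $b$ such that the $d(K-1)$ functions $f=L^jb_i$, $j\le K-2$, have Hessians in $h^\perp$ at $x_0$ and give independent functionals.

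Then $(x_0,(0,h))$ is a zero of $\Psi_{M_0}$. The directions $(\zeta,\eta)$ fix the components with $j=0$ and move the others freely. The directions in $\mathbb R^d\times\{0\}\subset E$ move the components with $j=0$ freely. Hence the zero is regular. ∎

## E Random horizons

Now let $\nu$ have bounded support and dominate a positive multiple of Lebesgue measure on some open interval $\mathcal I\subset(0,\infty)$. The horizons need not be short. Define the space of invisible noise directions at $x$ by
$$N(x)=\{h\in\mathrm{Sym}:\ h:\nabla^2u_t^i(x)=0\text{ for all }t\ge0\text{ and }i\le d\}.$$

**Theorem E.1.**

*(a) We have $\mathcal E(\tilde\theta)=0$ if and only if $\tilde b=b$ and $\tilde a(x)-a(x)\in N(x)$ for all $x$. The model $\theta$ is identified if and only if $N(x)=\{0\}$ on a dense set.*

*(b) The model $\theta$ has transfer if and only if $N(x)=\{0\}$ for every $x$. This holds on an open dense subset of $\Theta$.*

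*(c) For $d=1$, the model $\theta$ is identified if and only if $b$ is not constant.*

*(d) Suppose $N(x)=\{0\}$ for every $x$. Let $Z$ be a continuous, adapted, integrable process with $\mathbb E[Z_{t+r}\mid\mathcal F_t]=u_r(Z_t)$ for all $t,r\ge0$. Then $Z$ is a weak solution of (1).*

Part (d) does not assume that the competing process is Markov.

*Proof.* Suppose $e=(\beta,h)$ is orthogonal to $Ju_t^i(x)$ for all $i$ and all $t\in\mathcal I$. By (F3), the same holds for all $t\ge0$, and $t=0$ gives $\beta=0$. Thus
$$\operatorname{span}\{Ju_t^i(x):t\in\mathcal I,\ i\le d\}^\perp=\{0\}\times N(x). \tag{14}$$

**(a)** If $\mathcal E(\tilde\theta)=0$, then $w=0$ on $\mathcal I$. By (3), $\langle\delta,Ju_t\rangle=0$ there, so (14) gives $\delta(x)\in\{0\}\times N(x)$. Conversely, this condition makes $g$, and hence $w$, vanish at all times.

If $N=\{0\}$ on a dense set, continuity of $\delta$ gives identification. Otherwise $N\ne\{0\}$ throughout some open set $U$. Choose a point of $U$ where the span of the Hessians has maximal dimension. Finitely many of them form a basis of that span in a neighbourhood of the point, so the orthogonal projection onto $N(x)$ is smooth there. Adding a small, nonzero, compactly supported section of $N$ to $a$ gives another model in $\Theta_R$ with zero excess risk.

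**(b)** Necessity is Lemma B.3. Conversely, if $N\equiv\{0\}$, then by (14) the vectors $\int\psi Ju_t^i(x)\,dt$, with $\psi\in C_c^\infty(\mathcal I)$, span $E$ at each $x$. By compactness, finitely many $\psi$ suffice for all $x$. Now (7) and (8) give (6).

If $h\in N(x)$, differentiating in time at $t=0$ gives $M_0(x)(0,h)=0$ for every $K$. The generic statement therefore follows from part 3 of Theorem D.1.

**(c)** If $b$ is constant, then $u_t=x+tb$ for every $a$. Conversely, suppose $\theta$ is not identified. By (a), $u_t''=0$ on some interval $U$, for all $t$. Then $b=\dot u_0$ is affine on $U$, with some slope $\lambda$.

On $U$, the backward equation reads $\dot u_t=bu_t'$. Differentiating in $x$ gives $u_t'=e^{\lambda t}$, and so $P_tb=\dot u_t=e^{\lambda t}b$ on $U$. Hence $P_t(Lb-\lambda b)$ vanishes on $(0,\infty)\times U$.

A solution of a uniformly parabolic equation with smooth coefficients on a connected domain that vanishes on $(0,\infty)\times U$ vanishes everywhere (Saut and Scheurer, 1987). Therefore $Lb=\lambda b$ on $\mathbb T$. In terms of $z=b'-\lambda$, this is the linear equation $az'=-bz$. Since $z$ vanishes on $U$, it vanishes everywhere. Periodicity then forces $b$ to be constant.

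**(d)** We have $|u_r(x)-x-rb(x)|\le Cr^2$ uniformly in $x$. Summing over partitions with vanishing mesh, and using bounded convergence for the Riemann sums, shows that $Z_t-\int_0^tb(Z_r)\,dr$ is a continuous martingale.

Let $\mu(dt)=\frac12d[Z]_t-a(Z_t)\,dt$, and write $\mu(dt)=h_t\,|\mu|(dt)$ pathwise, with $|h_t|=1$. For each rational $T$, the process $u_{T-t}(Z_t)=\mathbb E[Z_T\mid\mathcal F_t]$ is a martingale on $[0,T]$. By Itô's formula, its finite variation part is $\nabla^2u_{T-t}(Z_t):\mu(dt)$, which must vanish.

By continuity in $T$, almost surely $h_t\in N(Z_t)=\{0\}$ for $|\mu|$-almost every $t$. Hence $\mu=0$, and $Z$ solves the martingale problem of (1). ∎

## F Extraction from an arbitrary forecaster

**Corollary F.1.** *Let $v$ be any forecaster with $\mathcal E(v)\le\varepsilon^2\le1$. Let $\hat\theta\in\Theta_R$ be any model whose mean forecast $\hat u$ satisfies $\int\|\hat u_t-v_t\|_0^2\,\nu(dt)\le\varepsilon^2$.*

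*(a) If $\theta$ has transfer, then for every target $f$ and every $T>0$,*
$$\sup_{t\le T}\|\hat P_tf-P_tf\|_0\le C\varepsilon,\qquad\|\hat\theta-\theta\|_0\le C\varepsilon^{s/(s+2)} .$$

*(b) In the setting of Theorem C.1(a), $\|\hat\theta-\theta\|_\infty\le C_\Delta\,\varepsilon^{1/(d+7)}$.*

*(c) For every $\theta\in\Theta_R$ and every $\nu$ with bounded support, there is $c>0$ with the following property. For all small $\varepsilon$, some $\tilde\theta\in\Theta_R$ satisfies $\|\tilde a-a\|_0\ge c\,\varepsilon^{s/(s+2)}$, while a single forecaster has excess risk at most $\varepsilon^2$ under both models. Thus the exponent in (a) cannot be improved.*

*Proof.* The triangle inequality gives $\mathcal E(\hat\theta)\le4\varepsilon^2$.

**(a)** The first bound is the definition of transfer. The second follows from (6) and the interpolation inequality $\|\delta\|_0\le\|\delta\|_{-2}^{s/(s+2)}\|\delta\|_s^{2/(s+2)}$.

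**(b)** The bounded periodic function $\hat u_t-x$ solves $\hat L(\hat u_t-x)=\hat P_t\hat b-\hat b$. By (F1) and the elliptic Schauder estimate, $w=\hat u_{k\Delta}-u_{k\Delta}$ is bounded in $C^{3,1/2}$, uniformly over $\Theta_R$. Mollifying at scale $r\le1$ gives
$$\|w\|_{C^3}\le C_\Delta\big(r^{1/2}+r^{-3-d/2}\varepsilon\big).$$
Take $r=\varepsilon^{2/(d+7)}$ and apply (10).

**(c)** Let $\delta=c_0n^{-s}\cos(2\pi nx_1)\,(0,I)$. For a small fixed $c_0>0$, the model $\tilde\theta=\theta+\delta$ lies in $\Theta_R$ for every $n\ge1$. By (5), $\mathcal E(\tilde\theta)^{1/2}\le Cn^{-s-2}$. Choose the least $n$ for which this bound is at most $\varepsilon$. Then the forecaster $u$ has excess risk $0$ under $\theta$ and at most $\varepsilon^2$ under $\tilde\theta$. Finally, $\|\tilde a-a\|_0\asymp n^{-s}\asymp\varepsilon^{s/(s+2)}$. ∎
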